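# Locally Consistent Bayesian Network Scores Exist Exactly for Certifiable Relational Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational models describe an individual through features such as "has rated a horror movie" or "most common rating". Schulte and Gholami (2017) brought local consistency to relational Bayesian network (BN) learning and left such aggregate features for future work. We determine exactly when a locally consistent gain function exists, for any finite-valued feature and any class of exchangeable data sources in which it has a limit. One exists if and only if the feature is *certifiable*: the sample supplies an upper bound, tending to zero, on the fraction of feature values that it gets wrong. In that case AIC and BIC become locally consistent once their counts are rescaled to a sample size read off from the bound.

The criterion separates the standard features. Modes, medians and binned averages, nested to any depth, are learnable in the absence of exact ties, with no margin or rate assumption. Yet already for majority vote, no gain function of the BN sufficient statistics is locally consistent. For existential quantifiers, maxima and count thresholds, no method of any kind is locally consistent for all sources. More generally, a feature that is learnable for all sources is quantifier-free outside a nowhere dense set of them.

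## 1 Introduction

Much of what a relational database says about an individual is stored in its links. Statistical-relational learning (SRL) makes this information available by constructing features. Probabilistic relational models use aggregate functions [Friedman *et al.*, 1999], and rule learners use existential quantifiers [Quinlan and Cameron-Jones, 1993]. This paper asks for which features the structure of a BN can be learned from a single growing database.

The standard guarantee for a structure score is *local consistency* [Chickering and Meek, 2002]: with enough data, it accepts necessary edges and rejects redundant ones. Schulte and Gholami [2017] adapted this notion to relational gain functions, which compare two structures. Their nodes are atomic terms such as $Rating(User, Movie)$. They note that their method is also defined for aggregates and combining rules, and propose that application as future work.

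Aggregates raise a new difficulty. A sample reports the value of an atomic term correctly, but it can misreport an aggregate, because it contains only some of an individual's links. These errors may vanish arbitrarily slowly, and until they do, they can look like dependencies. We show that local consistency is possible precisely when the errors can be bounded from the data.

*Contributions.*

1. A necessary and sufficient condition for the existence of a locally consistent gain function (Theorem 1). The feature may be defined by any query or program.
2. A closed-form score that is locally consistent whenever any method is, given the error bound. We supply explicit bounds for nested frequency aggregates (Proposition 1).
3. A limit on feature construction: a feature that is learnable for all sources is generically quantifier-free (Theorem 2).
4. Classifications of aggregate functions (Theorem 3) and conjunctive queries (Corollary 1).

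*Paper Organization.* After related work and notation, we define certificates and the certified gain. The theoretical analysis then states the general results, which we apply to standard features. The longer proofs are in the appendices.

## 2 Related Work

*Relational Consistency.* Xiang and Neville [2011] analyze parameter learning from one network. The closest work is that of Schulte and Gholami [2017], from whom we take the frequency semantics, the definition of local consistency, and the idea of rescaling counts. We do not rely on their consistency theorem. Jensen *et al.* [2003] showed that aggregation can create misleading correlations when individuals differ in degree. To our knowledge, no necessary condition for locally consistent learning with aggregates was known.

*Consistency and Topology.* Dembo and Peres [1994] related consistent testing on i.i.d. data to countable unions of closed sets; see also [Genin and Kelly, 2017]. Our use of Baire category comes from this tradition, and decomposing a map into countably many continuous pieces is a theme of [Jayne and Rogers, 1982]. Data-dependent accuracy guarantees are studied by Santhanam *et al.* [2022]. The obstacle for existential quantifiers resembles the absence of upper confidence bounds for the number of unseen species [Donoho, 1988; Mao and Lindsay, 2007]. Our main new step converts an arbitrary consistent independence test into a bound on the fraction of misreported values.

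*Relational Template Models.* Buchman and Poole [2015] study the representation of aggregators. Continuity conditions on aggregates yield convergence laws for directed template models [Jaeger, 1998; Koponen and Weitkämper, 2023], and Keisler and Lotfallah [2009] avoid critical thresholds to eliminate probability quantifiers. These results concern limits under a given model. In our negative results the limits exist, but their independencies cannot be learned.

## 3 Background and Notation

**Relational Data.** A schema has finitely many populations and finitely many functors, each with a finite domain. A **world** $w$ is a probability distribution over databases with individuals $1,2,\ldots$ in each population, such that

1. permuting the individuals of a population leaves $w$ unchanged, and
2. the sub-databases induced on disjoint sets of individuals are independent.

These are the dissociated exchangeable structures [Aldous, 1981; Jaeger and Schulte, 2020]. They include subgraph sampling with i.i.d. individuals, block models, and latent feature models.

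The sample $\mathcal D_n$ is the sub-database on the first $N_{\mathbb A}(n)$ individuals of each population $\mathbb A$. The sizes follow any fixed nondecreasing schedule whose smallest entry is $n$. We write $w_j\to w$ if the distribution of $\mathcal D_n$ converges for every $n$. Both conditions above survive such limits, so the worlds form a compact metrizable space. The norm $\|\cdot\|$ is total variation, and "w.h.p." means with probability tending to 1.

**Relational Features.** A **feature** $t$ assigns a value $t(a;\mathcal D)$ from a finite set to each finite database $\mathcal D$ and each tuple $a$ of distinct individuals of specified types. It must be invariant under renaming individuals, and is otherwise arbitrary.

The feature is **stable** in $w$ if $t(a;\mathcal D_n)$ converges in probability. The limit $t_w(a)$ is its value in the complete world. Let $\mathrm{err}_n(t)$ be the fraction of tuples $a$ in $\mathcal D_n$ with $t(a;\mathcal D_n)\ne t_w(a)$. Then
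$$e_n(w):=E_w[\mathrm{err}_n(t)]=P_w\big(t(a;\mathcal D_n)\neq t_w(a)\big)\to0 .$$
We write $w^+$ for the distribution obtained by adding $t_w$ as a new functor. New functors take a default value on tuples with repeated individuals.

**Lemma 1.**

(a) *Let $Y\in[0,1]$ be a function of the sub-database on $k$ labelled individuals. Its average over all injective placements in $\mathcal D_n$ has variance at most $k^2/n$.*

(b) *Let $t$ be stable in $w$, and let $I$ contain $a$ and have the population sizes of $\mathcal D_n$. The value of $t$ at $a$, computed on $I$, differs from $t_w(a)$ with probability $e_n(w)$.*

(c) *Adding the limits of finitely many stable features to a world gives a world.*

*Proof.* (a) Two random placements overlap with probability at most $k^2/n$, and disjoint placements are independent.

(b) Some finite permutation fixes $a$ and maps the individuals of $\mathcal D_n$ onto $I$. It only renames individuals within each sufficiently large sample, so it leaves $t_w(a)$ unchanged.

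(c) The same renaming argument gives permutation invariance. For independence, use (b) to approximate the limit values on two disjoint finite sets from two disjoint supersets. ∎

**First-Order Bayesian Networks.** The nodes $X_1,\ldots,X_d$ are stable features applied to population variables. Each has a domain with at least two values. A grounding assigns distinct individuals to the population variables; allowing repetitions would change frequencies by $O(1/n)$.

The **database frequency** $P_{\mathcal D}$ is the distribution of the observed node values under a uniformly random grounding. The **generating distribution** $p$ is the distribution of the limit values at a fixed grounding. By Lemma 1,
$$\|P_{\mathcal D_n}-p\|\le\sum_i \mathrm{err}_n(X_i)+O_P(n^{-1/2}).\tag{1}$$
Thus stability implies $P_{\mathcal D_n}\to p$, the identifiability assumption of Schulte and Gholami.

**Example.** Take $n$ users and $n$ movies. Each user has a fair binary attribute $f$ and likes each movie independently at a personal rate. With probability $1/2$, independently of $f$, the rate is 0. Otherwise it is 1 if $f=0$, and $(1+U^2)/2$ if $f=1$, where $U$ is uniform on $[0,1]$. Let $t$ be "likes more than half of the movies". Then $t$ and $f$ are independent in $p$.

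In the sample, a user with $f=1$, a positive rate and $U\le n^{-1/4}$ is misreported with probability bounded away from zero. All errors have the same direction. So the frequencies of $t$ given $f=0$ and given $f=1$ differ by at least order $n^{-1/4}$. By Pinsker's inequality, the empirical mutual information is at least of order $n^{-1/2}$. The normalized BIC gain of Schulte and Gholami subtracts only $\log_2(n)/(2n)$, so it adds the redundant edge w.h.p.

## 4 Multi-Relational Model Comparison

**Definition 1.** Let $t$ be stable in every world of a class $\mathcal W$. A **certificate** for $t$ on $\mathcal W$ is a function $\varepsilon(\mathcal D)\ge0$ of the observed database such that, in every $w\in\mathcal W$,
$$\varepsilon(\mathcal D_n)\to0\text{ in probability},\qquad \mathrm{err}_n(t)\le\varepsilon(\mathcal D_n)\text{ w.h.p.}$$

No common convergence rate is required. Algorithm 1 uses certificates to upgrade an i.i.d. score $S$, either AIC or BIC.

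> **Algorithm 1: The certified gain.**
>
> **Input:** Database $\mathcal D$; DAGs $G,G^+$; certificates $\varepsilon_1,\ldots,\varepsilon_d$ for the nodes.
>
> 1. $\delta:=n^{-1/3}+\sum_i\varepsilon_i(\mathcal D)$ {bound on the frequency error}
> 2. $M:=\delta^{-1/2}$ {certified sample size}
> 3. **return** $[S(G^+,M P_{\mathcal D})-S(G,M P_{\mathcal D})]/M$ {score the rescaled counts}

If $G^+$ adds the edge $X_+\to X_i$, the result is
$$I_{\mathcal D}(X_i;X_+\mid \mathrm{Pa}_i^G)-\frac{\kappa(M)}{M}\big(\#pars_i^{G^+}-\#pars_i^G\big).\tag{2}$$
Here $I_{\mathcal D}$ is conditional mutual information under $P_{\mathcal D}$, and $\#pars_i$ counts the parameters of node $i$. For AIC, $\kappa(M)=1$, and for BIC, $\kappa(M)=\frac12\log_2M$.

**Motivation.** If a fraction $\delta$ of the groundings may be misreported, collecting more equally unreliable groundings does not make smaller dependencies credible. The sample size used by the score should therefore depend on $\delta$.

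**Observation 4.1.** *Atomic terms have certificate 0. A function of finitely many certifiable features is certifiable. If two stable features have the same limit on $\mathcal W$ and one is certifiable, so is the other.*

*Proof.* Atomic terms are never misreported. For a function of features, add their certificates. For the last claim, add the observed fraction of tuples on which the two features disagree. ∎

**Certificates for Frequency Aggregates.** Given a feature $Z(a,b)$, let $\hat\mu_a$ be the distribution of $Z(a,b;\mathcal D)$ over tuples $b$ disjoint from $a$. A **frequency aggregate** has the form $t(a;\mathcal D)=H(\hat\mu_a)$, for any finite-valued $H$. Examples are modes, medians, binned averages and proportion thresholds, including their versions restricted to linked individuals.

Suppose $Z$ is stable, and let $\mu^n_a$ be the distribution of $Z_w(a,b)$ over $b$ in $\mathcal D_n$. By exchangeability, the joint distribution of $Z_w(a,b)$ and $Z_w(a,b')$ is the same for all disjoint $b,b'$. Expanding the square in each coordinate gives $E\|\mu_a^n-\mu_a^{n'}\|^2=O(1/n)$ for $n'\ge n$. Hence there is a limit $\mu_a$, the **profile** of $a$, with $E\|\mu_a^n-\mu_a\|=O(n^{-1/2})$. The world is **tie-free** for $t$ if, almost surely, $H$ is constant on some neighborhood of $\mu_a$.

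**Proposition 1.** *Let $Z$ have certificate $\varepsilon_Z$ on a class of worlds that are tie-free for $t$. Put $\rho=(\varepsilon_Z+n^{-1/3})^{1/2}$. Call $a$ borderline if $H$ is not constant within distance $\rho$ of $\hat\mu_a$. Then $t$ is stable, $t_w(a)=H(\mu_a)$, and a certificate is*
$$\varepsilon_t=\rho+\text{the fraction of borderline tuples}.$$

*Proof.* The average of $\|\hat\mu_a-\mu_a\|$ over $a$ is at most $\mathrm{err}_n(Z)+O_P(n^{-1/2})$, hence at most $\rho^2$ w.h.p. By Markov's inequality, all but a fraction $\rho$ of the tuples then satisfy $\|\hat\mu_a-\mu_a\|\le\rho$. Such a tuple has $H(\hat\mu_a)=H(\mu_a)$ unless it is borderline. This proves the error bound.

If such a tuple is borderline, then $H$ is not constant within $2\rho$ of $\mu_a$. In a tie-free world, the probability that $H$ is not constant within $r$ of $\mu_a$ tends to 0 with $r$. Since $\rho\to0$ in probability, so does $\varepsilon_t$. Taking expectations of the error fraction gives stability. ∎

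By induction, aggregates nested to any depth are certifiable on the worlds that are tie-free at each level.

## 5 Theoretical Consistency Analysis

A **gain function** $\Delta(G,G^+,\mathcal D)$ may depend on the entire database. It may be randomized and need not be computable.

**Definition 2** (after Schulte and Gholami). Let $G^+$ add the edge $X_+\to X_i$ to $G$. A gain function is **locally consistent** for this addition, on a class of worlds, if in each world of the class:

1. $\Delta(G,G^+,\mathcal D_n)>0$ w.h.p. when $X_+$ and $X_i$ are dependent given $\mathrm{Pa}_i^G$ in $p$;
2. $\Delta(G,G^+,\mathcal D_n)<0$ w.h.p. when they are independent given $\mathrm{Pa}_i^G$ in $p$.

A feature should be usable whatever other attributes the database contains. An **extension** of $\mathcal W$ is a world over a larger schema whose restriction to the original schema lies in $\mathcal W$. Below, $f$ and $f'$ are new Boolean functors with the same arguments as $t$.

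**Theorem 1.** *Let $t$ be any feature and $\mathcal W$ any class of worlds in which it is stable. The following are equivalent.*

(i) *Some gain function is locally consistent on the extensions of $\mathcal W$ for adding $t\to f$ to the empty graph.*

(ii) *Some gain function is locally consistent on the extensions of $\mathcal W$ for adding $f'\to f$ to the graph $t\to f$.*

(iii) *The feature $t$ has a certificate on $\mathcal W$.*

(iv) *With a suitable $\varepsilon$ for $t$, Algorithm 1 is locally consistent on the extensions of $\mathcal W$ for every edge addition, in every network built from $t$, atomic terms and other certifiable features.*

We call $t$ **learnable** on $\mathcal W$ when these conditions hold. The proof is in Appendix A.

Necessity is not specific to scores. Any algorithm that converges to the correct structure on the two nodes $t,f$ defines a gain function for (i), by returning $+1$ when it outputs an edge and $-1$ otherwise. By (ii), conditioning on an uncertifiable feature also prevents learning edges between ordinary attributes.

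The intuition for necessity is as follows. In any world we can construct attributes that are correlated with the links of $a$ but exactly independent of $t_w(a)$. By Baire's theorem, the gain function rejects an open set of these attributes from one sample size onward. Such an open set is rich enough to determine $t_w$. This divides the worlds into countably many pieces, within each of which similar samples imply similar error rates. A learner can identify a suitable piece and report the largest error rate compatible with the data.

Proposition 1 excludes worlds with ties, where an aggregate may fail to stabilize. Our next result shows that no better definition of the feature can avoid such exclusions. Say that $t$ is **quantifier-free in $w$** if $t_w(a)$ is almost surely determined by the sub-database induced on $a$ alone. It then carries no information beyond atomic terms.

**Theorem 2.** *If a feature is stable in every world and learnable on the class of all worlds, then it is quantifier-free throughout a dense open set of worlds.*

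The proof is in Appendix B.

## 6 Evaluation on Standard Features

Our evaluation is analytic; we report no experiments.

**Aggregate Functions.** Consider a functor $R(\mathbb A,\mathbb B)$ between two populations. Let $t(a;\mathcal D)$ be any finite-valued function $g$ of the multiset of values $R(a,b)$. This includes combining rules with binned output.

By de Finetti's theorem, the row of $a$ is i.i.d. given its profile $\mu_a$. Let $q_n(\mu,x)$ be the probability that $g$ returns $x$ on $N_{\mathbb B}(n)$ independent draws from $\mu$. Fix a Borel set $\Gamma$ of profiles on which $g$ has a limit $h$, meaning that
$$q_n(\mu,h(\mu))\to1\quad\text{for every }\mu\in\Gamma.\tag{3}$$
Let $\mathcal W_\Gamma$ contain the worlds with $\mu_a\in\Gamma$ almost surely. In these worlds $t$ is stable and $t_w(a)=h(\mu_a)$.

A gain function is **count-based** if it sees only the population sizes and the counts of child-parent configurations. The normalized gain of Schulte and Gholami is count-based, whichever i.i.d. score it upgrades.

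**Theorem 3.**

1. *The aggregate is learnable on $\mathcal W_\Gamma$ if and only if $h$ is continuous on $\Gamma$.*
2. *Let $g$ be Boolean and $h$ nonconstant. A count-based gain function satisfying (i) of Theorem 1 exists if and only if the convergence (3) is uniform on $\Gamma$.*

Appendix C gives the proof, and Table 1 lists consequences.

| Aggregate | Admitted profiles | Locally consistent gain |
|---|---|---|
| Majority; proportion above a threshold in $(0,1)$ | At least a fixed distance from a tie | Exists, count-based |
| The same | All except exact ties | Exists, but none is count-based |
| Mode, median or binned average over links | Positive link rate, no exact ties | Exists |
| The same | Also individuals without links | None |
| $\exists$, $\forall$, max, min, "at least $k$ links" | All | None |

*Table 1: Learnability of standard aggregates, each assumed to have at least two limit values on linked individuals or, in the last row, overall.*

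For instance, the limit of $\exists$ jumps at link rate 0. For a mode over links, every possible mode occurs arbitrarily close to the profile with no links, so no default value makes the limit continuous.

**Conjunctive Queries.** Let all functors be Boolean, and let $t$ be an existentially quantified conjunction of positive atoms. Its truth is preserved as the sample grows, so it is stable in every world. Write $t=\varphi\wedge\sigma$, where $\varphi$ collects the atoms connected to a free variable through shared variables, and $\sigma$ is a sentence. Let $\varphi_0$ be the conjunction of the atoms that contain only free variables.

**Corollary 1.** *The query $t$ is learnable on the class of all worlds if and only if $\varphi$ is equivalent to $\varphi_0$.*

Thus any existential quantifier that says something about the individuals being described prevents local consistency. The proof is at the end of Appendix B.

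## 7 Conclusion and Future Work

A relational feature supports locally consistent structure learning exactly when its sampling error can be certified. When it can, rescaled AIC or BIC suffices. Frequency aggregates are certified by counting borderline individuals, which is information that the BN sufficient statistics discard. Existential features have no certificate valid in all worlds.

The negative results show that assumptions are needed, and Theorem 1 identifies which ones work. For example, if $e_n(w)=O(r_n)$ in each world of a class, for a common sequence $r_n\to0$, then $\sqrt{r_n}$ is a certificate by Markov's inequality.

Our analysis covers samples from exchangeable worlds. It does not cover bounded-degree databases, or template models in which the aggregate over the observed database is itself the true parent. Characterizations for those settings, and the smallest valid penalty in ours, remain open.

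## A Proof of the Characterization (Theorem 1)

**(iii) implies (iv).** By (1), $\|P_{\mathcal D_n}-p\|\le\delta$ w.h.p., and $\delta\to0$ in probability. On a fixed finite set, distributions at small distance at most $\delta$ have entropies within $O(\delta\log(1/\delta))$. Conditional mutual information is a signed sum of four entropies, so
$$I_{\mathcal D_n}=I_p+O(\delta\log(1/\delta))\quad\text{w.h.p.}$$
The penalty in (2) tends to 0, and is at least $\sqrt\delta$ for small $\delta$. So w.h.p. the gain is positive if $I_p>0$ and negative if $I_p=0$.

Statement (iv) includes (i) and (ii). It remains to derive (iii) from either of these.

**Step 1: An independence test.** Under (i), let $\alpha_n(u)$ be the probability of a positive gain on $\mathcal D_n$, in a world $u$ whose schema includes $f$.

Under (ii), first draw independent fair coins $f'(a)$ and replace $f$ by $f\oplus f'$, then define $\alpha_n(u)$ in the same way. The variables $f'$ and $f\oplus f'$ are independent given $t_w$ exactly when $f$ is fair given $t_w$.

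In both cases $\alpha_n$ is continuous in $u$. Moreover, if $u$ extends $w\in\mathcal W$ and $f(a)$ is marginally fair, then
$$\alpha_n(u)\to\begin{cases}0&\text{if }f(a)\text{ is independent of }t_w(a),\\1&\text{otherwise.}\end{cases}\tag{4}$$

**Step 2: A family of attributes.** A *probe* $\psi(a,b)$ is a Boolean function of the sub-database, in the original schema, on $a$ and a finite tuple $b$ of further individuals. Enumerate the probes as $\psi_1,\psi_2,\ldots$.

A *labelled world* $v$ is a world with one extra functor $T$ that has the arguments and domain of $t$. An example is $w^+$, where $T=t_w$. Put $\beta_i(x)=E_v[\psi_i(a,b)\mid T(a)=x]$, with value 0 if the condition has probability zero.

For $c\in Q=[0,1]^{\mathbb N}$, define a world $v^c$ as follows. Draw a database from $v$ on the visible individuals together with hidden tuples $b_{a,i}$. There is one hidden tuple for each visible tuple $a$ and each $i$, and all are disjoint. Given this database, set $f(a)=1$, independently for each $a$, with probability
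$$\frac12+\frac12\sum_{i\ge1}2^{-i}c_i\big[\psi_i(a,b_{a,i})-\beta_i(T(a))\big].\tag{5}$$
Finally delete $T$ and the hidden individuals.

The construction is symmetric, and disjoint visible sets use disjoint hidden individuals. So $v^c$ is a world. It agrees with $v$ on the original schema, and $f(a)$ is fair given $T(a)$. By Lemma 1(b), deleting the hidden individuals does not change the limit of a stable feature.

The map $(v,c)\mapsto v^c$ is continuous. Indeed, truncating (5) after $r$ terms changes each coin probability by at most $2^{-r}$. After truncation, the distribution of $\mathcal D_n$ is a continuous function of a finite marginal of $v$ and finitely many $c_i$ and $\beta_i(x)$. Each $\beta_i(x)$ is continuous at $v$ unless $P_v(T(a)=x)=0$. In that case the probability that $x$ occurs in $\mathcal D_n$ tends to zero as we approach $v$.

**Step 3: A countable cover.** Fix a countable base of nonempty open sets for $Q$. For an integer $m$, a rational $\eta>0$ and a basic set $\Omega$, define a *piece* to consist of the $w\in\mathcal W$ such that:

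- **(P1)** each value of $t_w(a)$ has probability either 0 or at least $3\eta$;
- **(P2)** $P_w(t(a;\mathcal D_n)\ne t(a;\mathcal D_m))\le\eta$ for all $n\ge m$;
- **(P3)** $\alpha_n((w^+)^c)\le1/2$ for all $n\ge m$ and $c\in\Omega$.

These countably many pieces cover $\mathcal W$. Given $w$, choose $\eta$ to satisfy (P1). By stability, (P2) holds for all large $m$. By (4), the closed sets
$$\{c:\alpha_n((w^+)^c)\le1/2\text{ for all }n\ge m\}$$
increase to $Q$ as $m$ grows. By Baire's theorem one of them has nonempty interior, which gives (P3) for all large $m$.

**Lemma 2.** *If $w_1,w_2,\ldots$ lie in one piece and $w_j\to w\in\mathcal W$, then $w_j^+\to w^+$. In particular, $e_r(w_j)\to e_r(w)$ for every $r$.*

*Proof.* By compactness, it suffices to show that every subsequential limit $v$ of $w_j^+$ equals $w^+$. The restriction of $v$ to the original schema is $w$. So both $T(a)$ and $t_w(a)$ are defined under $v$, and we must show that they agree almost surely.

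By (P3) and continuity, $\alpha_n(v^c)\le1/2$ for all $n\ge m$ and $c\in\Omega$. Since $v^c$ extends $w$, (4) forces $f(a)$ to be independent of $t_w(a)$ in $v^c$. Fix a value $x$ and let $Y=\mathbf 1\{t_w(a)=x\}$. By (5),
$$\sum_i2^{-i}c_i\,E_v\big[Y(\psi_i-E_v[\psi_i\mid T(a)])\big]=0\quad\text{for all }c\in\Omega .$$
Varying one coordinate of $c$ shows that each expectation vanishes. Equivalently,
$$E_v\big[(Y-E_v[Y\mid T(a)])\,\psi_i\big]=0\quad\text{for every }i .$$
By exchangeability this holds for any choice of the tuple $b$.

The probes include the indicators $\mathbf 1\{t(a;\mathcal D_r)=x\}$, which converge to $Y$ in $L^2$. We may therefore substitute $Y$ for $\psi_i$, obtaining $E_v[(Y-E_v[Y\mid T(a)])^2]=0$. As $x$ was arbitrary, $t_w(a)=\pi(T(a))$ almost surely, for some map $\pi$ on values.

By (P2), $t_{w_j}(a)$ differs from $t(a;\mathcal D_m)$ with probability at most $\eta$ under $w_j$. Passing to the limit, the same holds for $T(a)$ under $v$. Condition (P2) itself also passes to $w$, so the same holds for $t_w(a)$. Hence $P_v(\pi(T(a))\ne T(a))\le2\eta$.

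By (P1), each value of $T(a)$ has probability 0 or at least $3\eta$. So $\pi$ fixes every value of positive probability, and $v=w^+$. Finally, $e_r(w)$ is the probability of a finite event under $w^+$. ∎

**Step 4: The certificate.** Consider the injective placements of the individuals of $\mathcal D_r$ into $\mathcal D_n$, where $r$ is large enough for $\mathcal D_r$ to contain $a$. Each placement selects a sub-database and an image of $a$. Define:

- $F_r(E)$, the fraction of placements that induce a given database $E$;
- $U_r$, the fraction for which $t$ at the image of $a$ differs between the sub-database and $\mathcal D_n$;
- $V_r$, the fraction for which its value in the sub-database differs from its limit value.

The first two are observable. The triangle inequality gives
$$\mathrm{err}_n(t)\le U_r+V_r,\qquad U_r\le \mathrm{err}_n(t)+V_r.\tag{6}$$
Apply Lemma 1(a) in $w$ and $w^+$, with Chebyshev's inequality and a union bound. This yields a sequence $r(n)\to\infty$, independent of $w$, such that w.h.p.
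$$|F_r(E)-P_w(\mathcal D_r=E)|<n^{-1/4},\qquad |V_r-e_r(w)|<n^{-1/4}\tag{7}$$
for all $r\le r(n)$ and all $E$.

Let $O$ be the open set of worlds that satisfy the first family of inequalities in (7). It is determined by the data. Enumerate the pieces, and let $\mathcal P$ be the first one that meets $O$. Define
$$\varepsilon(\mathcal D_n)=\min_{r\le r(n)}\Big[U_r+\sup_{u\in\mathcal P\cap O}e_r(u)+n^{-1/4}\Big],$$
with $\varepsilon=1$ if there is no such piece or no admissible $r$.

Fix $w\in\mathcal W$, and let $\mathcal P_w$ be the first piece whose closure contains $w$. On the event (7), $O$ contains $w$, and for large $n$ it lies inside any given neighborhood of $w$. So $\mathcal P=\mathcal P_w$ for large $n$. By Lemma 2, the supremum is then at least $e_r(w)$ for every $r$, and tends to $e_r(w)$ for each fixed $r$.

The first inequality in (6) now gives $\mathrm{err}_n(t)\le\varepsilon(\mathcal D_n)$ w.h.p. The second gives $\varepsilon(\mathcal D_n)\le2e_r(w)+o_P(1)$ for each fixed $r$. Since $e_r(w)\to0$, the function $\varepsilon$ is a certificate. ∎

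## B Proofs for Features Stable in Every World (Theorem 2, Corollary 1)

A **block world** is given by a finite database $K$ with positive probability weights on each population. Its elements are called types. Each individual draws a type independently, and functor values are copied from $K$. Block worlds are dense: by Lemma 1(a), a typical large sample from $w$, with uniform weights, defines a block world close to $w$.

**Proof of Theorem 2.** Take the pieces of Appendix A, with $\mathcal W$ the class of all worlds. The map $w\mapsto w^+$ is continuous on the closure of each piece. To see this, let $w_j\to w$ in the closure. By Lemma 2, choose $u_j$ in the piece with $(u_j,u_j^+)$ within $1/j$ of $(w_j,w_j^+)$. Then $u_j\to w$, so $u_j^+\to w^+$, and hence $w_j^+\to w^+$.

By Baire's theorem, the interiors of these closures have dense union. Fix one such interior $O$. Being quantifier-free is a closed condition on $w^+$: it says that $P(E,x)P(E,x')=0$ for each sub-database $E$ on $a$ and all values $x\neq x'$. It therefore suffices to treat a block world $w\in O$.

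Let $y=(y_1,\ldots,y_k)$ and $y'$ be tuples of types that induce the same sub-database on $a$. We interpolate between them. Add new types $z_1,\ldots,z_k$ to the corresponding populations, each of weight $\eta$, and scale down the old weights. To evaluate a ground atom, toss an independent coin with success probability $s$. On success read every $z_i$ as $y_i'$, and otherwise as $y_i$.

This defines worlds $w_{\eta,s}$, continuous in $(\eta,s)$, with $w_{0,s}=w$. For a small $\eta_1>0$, they lie in $O$ for all $\eta\le\eta_1$ and $s\in[0,1]$.

Condition on the types of $a$ being $\tau\in\{y,y',z\}$. The sub-database on $a$ is then fixed; for $\tau=z$ this follows from the choice of $y$ and $y'$. Computations of $t(a)$ on two sets that overlap only in $a$ are therefore conditionally independent. By Lemma 1(b), both approach the limit value as the sets grow. So the limit value is a constant $x_\tau(\eta,s)$.

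This constant is locally constant in $(\eta,s)$ wherever the conditioning event has probability $\gamma>0$. Indeed, choose $r$ with $e_r(w_{\eta,s})<\gamma/4$. Since $e_r$ is continuous on $O$, at all nearby parameters $t(a;\mathcal D_r)$ equals the corresponding constant with conditional probability above $2/3$. Its conditional distribution is continuous in $(\eta,s)$, so the constant cannot change.

By connectedness, $x_y$ and $x_{y'}$ are constant on $[0,\eta_1]\times[0,1]$, and $x_z$ is constant on $(0,\eta_1]\times[0,1]$. At $s=0$ the types $z$ behave exactly as $y$, so $x_z=x_y$. At $s=1$ they behave exactly as $y'$, so $x_z=x_{y'}$. Thus $x_y=x_{y'}$, and $t$ is quantifier-free in $w$. ∎

**Proof of Corollary 1.** Suppose $\varphi$ is equivalent to $\varphi_0$. The truth value of $\sigma$ on $\mathcal D_n$ is eventually constant. So $\mathrm{err}_n(t)=0$ w.h.p., and 0 is a certificate.

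Otherwise, let $C$ be the canonical database of $t$ [Chandra and Merlin, 1977]. Its elements are the variables, and its true atoms are those of the query. Let $C_0$ be a copy of the sub-database on the free variables. Then $\varphi$ is false at the free tuple of $C_0$, since a witness there would show that $\varphi_0$ implies $\varphi$.

Add $C$ and $C_0$ to any block world as disjoint parts of arbitrarily small weight, with all atoms across parts false. The free tuples of $C$ and $C_0$ induce the same sub-database. The query holds at the first. It fails at the second, because by connectivity a witness for $\varphi$ would lie inside $C_0$. So the worlds in which $t$ is not quantifier-free are dense, and by Theorem 2, $t$ is not learnable. ∎

## C Proof for Aggregate Functions (Theorem 3)

**Sufficiency.** Suppose $h$ is continuous on $\Gamma$. For any profile $\mu$, let $H(\mu)$ be a value $x$ that minimizes the distance from $\mu$ to $h^{-1}(x)$. A point $\mu\in\Gamma$ has positive distance from the other level sets, so $H$ equals $h(\mu)$ near $\mu$. Proposition 1 certifies $H(\hat\mu_a)$, and Observation 4.1 transfers the certificate to $t$.

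If (3) is uniform, put $r_n=\sup_{\mu\in\Gamma}(1-q_n(\mu,h(\mu)))$. By Markov's inequality $\sqrt{r_n}$ is a certificate. It depends only on the population sizes, so Algorithm 1 is count-based.

**A construction in stages.** Both necessity proofs use worlds in which each $\mathbb A$-individual independently draws a profile, and then draws its row i.i.d. from that profile.

Start with a finitely supported profile distribution $\nu_0$ that has mass at least $1/2$ at some $\lambda\in\Gamma$. Set $n_0=1$. At stage $k$, put
$$\eta=2^{-k}\big/\big(10N_{\mathbb A}(n_{k-1})\big).$$
We will choose $n_k>n_{k-1}$, and obtain $\nu_k$ by moving mass at most $\eta$ from $\lambda$ to another profile in $\Gamma$. We do this so that a failure event, determined by the profiles and data in $\mathcal D_{n_k}$, has probability at least $0.9$.

At most $0.1$ is moved in total, so the mass at $\lambda$ never runs out, and $\nu_k$ converges in total variation to some $\nu$. The stages after $k$ move at most $1/(10N_{\mathbb A}(n_k))$. Hence in the single world defined by $\nu$, failure has probability at least $0.8$ at every $n_k$.

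**Necessity in part 1.** Suppose $\lambda_j\to\lambda$ in $\Gamma$ with $h(\lambda_j)\ne h(\lambda)$, and suppose $\varepsilon$ is a certificate. Let $\nu_0$ be the point mass at $\lambda$.

At stage $k$, mark a portion $\eta$ of the mass that $\nu_{k-1}$ places on $\lambda$. For large $n_k$, the following event has probability at least $0.95$: we have $\varepsilon(\mathcal D_{n_k})<\eta/2$, and more than a fraction $\eta/2$ of the individuals are marked and have observed value $h(\lambda)$.

Now move the marked mass to $\lambda_j$. With $n_k$ fixed, the probability of this event is continuous in the profile of the marked individuals. It is therefore at least $0.9$ for large $j$. The marked individuals now have limit value $h(\lambda_j)$, so the event implies $\mathrm{err}_{n_k}(t)>\varepsilon(\mathcal D_{n_k})$. Take this inequality as the failure event.

The limit world contradicts Definition 1. By Theorem 1, $t$ is not learnable.

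**Necessity in part 2.** Write $q_n(\mu)=q_n(\mu,1)$, and suppose (3) is not uniform. After swapping the two values if necessary, there are $\gamma\in(0,1]$ and profiles $\mu_n\in\Gamma$ with $h(\mu_n)=0$ and $q_n(\mu_n)\ge\gamma$, for infinitely many $n$. Choose $\lambda,\lambda'\in\Gamma$ with $h(\lambda)=0$ and $h(\lambda')=1$, and let $\nu_0$ give each mass $1/2$.

For a profile distribution $\nu$, define the world $u(\nu)$ as follows. Each individual has a fair attribute $f$, and draws its profile from $\nu_0$ if $f=0$ and from $\nu$ if $f=1$. Then $t$ and $f$ are independent in $p$ exactly when $\nu(h=1)=1/2$. The distribution of the counts at size $n$ depends on $\nu$ only through $\int q_n\,d\nu$.

Suppose a count-based gain function is locally consistent. At stage $k$, obtain $\nu'$ from $\nu_{k-1}$ by moving mass $\gamma\eta/2$ from $\lambda$ to $\lambda'$. In $u(\nu')$ the edge is necessary. So among the infinitely many sizes above there is a large $n=n_k$ at which the gain is positive with probability at least $0.9$, and $q_n(\lambda)\le\gamma/2\le q_n(\lambda')$.

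Define $\nu_k$ from $\nu_{k-1}$ by moving instead the mass
$$\frac{\gamma\eta}{2}\cdot\frac{q_n(\lambda')-q_n(\lambda)}{q_n(\mu_n)-q_n(\lambda)}\in[0,\eta]$$
from $\lambda$ to $\mu_n$. Then $\int q_n\,d\nu_k=\int q_n\,d\nu'$. So the gain is positive with probability at least $0.9$ in $u(\nu_k)$ as well. Take a positive gain as the failure event.

Every move from $\nu_{k-1}$ to $\nu_k$ stays within $h^{-1}(0)$. In the limit world the edge is therefore redundant, yet it is accepted with probability at least $0.8$ at every $n_k$. This contradicts Definition 2. ∎

## References

[Aldous, 1981] D. Aldous. Representations for partially exchangeable arrays of random variables. *Journal of Multivariate Analysis*, 11, 1981.

[Buchman and Poole, 2015] D. Buchman and D. Poole. Representing aggregators in relational probabilistic models. In *AAAI*, 2015.

[Chandra and Merlin, 1977] A. Chandra and P. Merlin. Optimal implementation of conjunctive queries in relational data bases. In *STOC*, 1977.

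[Chickering and Meek, 2002] D. M. Chickering and C. Meek. Finding optimal Bayesian networks. In *UAI*, 2002.

[Dembo and Peres, 1994] A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Annals of Statistics*, 22, 1994.

[Donoho, 1988] D. Donoho. One-sided inference about functionals of a density. *Annals of Statistics*, 16, 1988.

[Friedman *et al.*, 1999] N. Friedman, L. Getoor, D. Koller, and A. Pfeffer. Learning probabilistic relational models. In *IJCAI*, 1999.

[Genin and Kelly, 2017] K. Genin and K. Kelly. The topology of statistical verifiability. In *TARK*, 2017.

[Jaeger, 1998] M. Jaeger. Convergence results for relational Bayesian networks. In *LICS*, 1998.

[Jaeger and Schulte, 2020] M. Jaeger and O. Schulte. A complete characterization of projectivity for statistical relational models. In *IJCAI*, 2020.

[Jayne and Rogers, 1982] J. Jayne and C. A. Rogers. First level Borel functions and isomorphisms. *Journal de Mathématiques Pures et Appliquées*, 61, 1982.

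[Jensen *et al.*, 2003] D. Jensen, J. Neville, and M. Hay. Avoiding bias when aggregating relational data with degree disparity. In *ICML*, 2003.

[Keisler and Lotfallah, 2009] H. J. Keisler and W. B. Lotfallah. Almost everywhere elimination of probability quantifiers. *Journal of Symbolic Logic*, 74, 2009.

[Koponen and Weitkämper, 2023] V. Koponen and F. Weitkämper. Asymptotic elimination of partially continuous aggregation functions in directed graphical models. *Information and Computation*, 293, 2023. arXiv:2106.10122.

[Mao and Lindsay, 2007] C. X. Mao and B. Lindsay. Estimating the number of classes. *Annals of Statistics*, 35, 2007.

[Quinlan and Cameron-Jones, 1993] J. R. Quinlan and R. M. Cameron-Jones. FOIL: A midterm report. In *ECML*, 1993.

[Santhanam *et al.*, 2022] N. Santhanam, V. Anantharam, and W. Szpankowski. Data-derived weak universal consistency. *Journal of Machine Learning Research*, 23, 2022.

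[Schulte and Gholami, 2017] O. Schulte and S. Gholami. Locally consistent Bayesian network scores for multi-relational data. In *IJCAI*, pages 2693–2700, 2017.

[Xiang and Neville, 2011] R. Xiang and J. Neville. Relational learning with one network: An asymptotic analysis. In *AISTATS*, 2011.
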